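# A Short Convergence Proof for Wireless Federated Learning with Compression and Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated edge learning* (FEEL), gradient sparsification and upload deadlines shorten each round but add noise to the update. Zhang *et al.* quantified this cost by a bound on the optimality gap, which underlies their joint design of compression ratio and deadline. This note proves that bound in two short steps, with no auxiliary model sequences or supporting lemmas. First, sparsification and outage are merged into one event, the arrival of a gradient entry. Second, the rescaled optimality gap is bounded by a weighted average of its previous value and a fixed noise level. The argument also removes a condition-number factor from the bound and replaces a sum by a maximum.

## 1 Introduction

*Federated edge learning* (FEEL) trains a shared model from gradients that devices send over wireless links. Zhang *et al.* [1] study a system in which the devices sparsify these gradients and the server discards late uploads. Their main theorem, [1, Proposition 1], bounds the optimality gap after any number of further rounds. Its proof must control the noise in one round and then follow that noise across rounds. Both tasks have a substantial history.

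### 1.1 Compression and Outage in FEEL

The sparsifier in [1] comes from Wangni *et al.* [2]. It divides each retained entry by its retention probability, an idea that goes back to Horvitz and Thompson [3]. Its optimal variance under a sparsity budget was determined in [4], [5]. Random device participation can be viewed as a second unbiased compressor, and rules for composing the two appear in [6, Proposition 2] and [7, Theorem D.1]. The proof in [1] instead separates outage, compression and sampling noise, using two virtual model sequences and four lemmas.

### 1.2 Convergence with Decaying Learning Rates

Recursions for learning rates of order $1/n$ date back to Chung [8]. Like the analysis in [9], the proof in [1] tracks the squared distance to the minimizer. It verifies a proposed bound by induction and then converts between distance and loss at both ends.

One can instead track the loss itself, using smoothness and Polyak's inequality [10]. This is done by Karimi *et al.* [11], [12, Appendix C] and by Bottou *et al.* [13, Theorem 4.7], whose argument is the closest to the one below. In the present notation, the latter theorem needs $\mu\chi>1$ and has noise coefficient $\ell\chi^2/(2\mu\chi-2)$. The bound in [1] covers $\mu\chi>2/3$ with the smaller coefficient $\ell\chi^2/(3\mu\chi-2)$, so it cannot be obtained by quoting that theorem.

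### 1.3 Contribution and Organization

- **A two-step proof:** One Bernoulli calculation replaces both the error decomposition of [1] and the separate variance and composition steps of [5]–[7]. One averaging inequality then gives the rate. The descent estimate is that of [11], [13] with an adjusted constant, and the averaging inequality is a rearrangement of the induction step in [13]. These tools are classical. The contribution is the reduction of the whole proof to them, and no outside result is invoked.
- **A sharper and exact statement:** The resulting bound is at least as strong as that of [1]. It uses the exact compression variance, so it also applies when the variance approximation of [1] fails.

*Organization:* Section 2 fixes the models. Section 3 states the result and compares it with [1], and Section 4 concludes. Appendix A contains the entire convergence proof. Appendix B evaluates the compression variance.

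## 2 System Models

### 2.1 Learning Model

There are $M$ devices, and device $m$ holds $d_m$ of the $d$ training samples. The global loss is
$$
L(\mathbf w)=\sum_{m=1}^M\frac{d_m}{d}L_m(\mathbf w),\qquad \mathbf w\in\mathbb R^S,
$$
with minimizer $\mathbf w^*$. In round $n$, device $m$ computes a stochastic gradient $\mathbf g_m^{(n)}$ at the current model $\mathbf w^{(n)}$.

Fix a round $t$ and its model $\mathbf w^{(t)}$. Expectations are taken over rounds $n\ge t$, and the optimality gap is
$$
F_n=\mathbb E\big[L(\mathbf w^{(n)})-L(\mathbf w^*)\big].
$$

### 2.2 Communication Model

Let $Y_m^{(n)}\in\{0,1\}$ indicate that device $m$ meets the deadline in round $n$. Its mean $q_m^{(n)}>0$ is determined by the prescribed deadline, the sparsity ratio and the device parameters. Its formula is not needed here.

We use the model under which the convergence analysis of [1] is carried out. Given the past, the devices act independently, and $Y_m^{(n)}$ is a Bernoulli$(q_m^{(n)})$ variable independent of the gradient and its sparsification. In [1], the latter independence is motivated by the limit of large $S$.

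### 2.3 Compression Model

For a sparsity ratio $r\in(0,1]$, the $i$-th entry of $\mathcal S(\mathbf g)$ is $g_i/p_i$ with probability $p_i$, and zero otherwise. Here
$$
p_i=\min\{|g_i|/\lambda,\,1\},
$$
and $\lambda$ is chosen so that $\sum_i p_i=rS$. If $\mathbf g$ has fewer than $rS$ nonzero entries, all are kept. Zero entries stay zero and are omitted from the sums below.

Define the variance coefficient $\delta\ge0$ and the shape parameter $a$ by
$$
\sum_i\frac{g_i^2}{p_i}=(1+\delta)\|\mathbf g\|^2,\qquad a=\frac{\|\mathbf g\|_1^2}{S\|\mathbf g\|^2}. \tag{1}
$$
For $\mathbf g=\mathbf 0$, put $\delta=0$ and $a=r$. The values for device $m$ in round $n$ are written $r_m^{(n)}$, $\delta_m^{(n)}$ and $a_m^{(n)}$.

## 3 Unbiased Aggregation and Convergence Analysis

### 3.1 The Aggregation Rule

The server reweights the uploads it receives and takes a gradient step:
$$
\mathbf x_m^{(n)}=\frac{Y_m^{(n)}}{q_m^{(n)}}\,\mathcal S\big(\mathbf g_m^{(n)}\big),\qquad
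\widehat{\mathbf g}^{(n)}=\sum_{m=1}^M\frac{d_m}{d}\,\mathbf x_m^{(n)},\qquad
\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta^{(n)}\widehat{\mathbf g}^{(n)}. \tag{2}
$$

### 3.2 Convergence Analysis

The assumptions are the four used in [1].

**Assumption 1.** For all $\mathbf u,\mathbf v$, $\;L(\mathbf u)\le L(\mathbf v)+\nabla L(\mathbf v)^T(\mathbf u-\mathbf v)+\frac{\ell}{2}\|\mathbf u-\mathbf v\|^2$.

**Assumption 2.** For some $\mu>0$ and all $\mathbf u,\mathbf v$, $\;L(\mathbf u)\ge L(\mathbf v)+\nabla L(\mathbf v)^T(\mathbf u-\mathbf v)+\frac{\mu}{2}\|\mathbf u-\mathbf v\|^2$.

**Assumption 3.** Given the past, $\mathbf g_m^{(n)}$ has mean $\nabla L_m(\mathbf w^{(n)})$. Moreover, $\mathbb E\|\mathbf g_m^{(n)}-\nabla L_m(\mathbf w^{(n)})\|^2\le\sigma^2$ for all $m,n$.

**Assumption 4.** $\mathbb E\|\mathbf g_m^{(n)}\|^2\le G$ for all $m,n$.

**Proposition 1.** *Let Assumptions 1–4 hold, and let $\eta^{(n)}=\chi/(n+\nu)$ with $0<\eta^{(t)}\le 1/(2\ell)$ and $3\mu\chi>2$. Fix $l\ge0$ and constants $\omega_m$ such that, almost surely,*
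$$
\frac{1+\delta_m^{(n)}}{q_m^{(n)}}-1\le\omega_m\qquad(t\le n\le t+l).
$$
*Set*
$$
A=\frac{\ell\chi^2}{3\mu\chi-2},\qquad V=\sum_{m=1}^M\frac{d_m^2}{d^2}\big(\sigma^2+G\omega_m\big).
$$
*Then*
$$
F_{t+l}\le\frac{\max\{(t+\nu)F_t,\;AV\}}{t+\nu+l}. \tag{3}
$$
*In particular, if $\delta_m^{(n)}=a_m^{(n)}/r_m^{(n)}-1$, as is taken in [1], then*
$$
F_{t+l}\le\frac{1}{t+\nu+l}\left(\frac{\ell(t+\nu)}{\mu}F_t+A\sum_{m=1}^M\frac{d_m^2}{d^2}\sigma^2+AG\sum_{m=1}^M\Big(\max_{t\le n\le t+l}\frac{a_m^{(n)}}{r_m^{(n)}q_m^{(n)}}-1\Big)\right). \tag{4}
$$

*Proof.* The proof is given in Appendix A. ∎

**Remark 1** (Comparison with the original statement). Inequality (4) is [1, Proposition 1]. Three conventions implicit there are explicit here.

1. The learning-rate cap is printed as $1/(2L)$ in [1]. Its proof uses this $L$ as the smoothness constant $\ell$.
2. The condition $3\mu\chi>2$ says that $A$ is positive and finite. The induction in [1] needs it, and without it the right side of (4) can be negative.
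3. The proof in [1] treats the maximum in (4) as a number. When $a_m^{(n)}$ is random, the maximum is read as an almost-sure upper bound, as in [1, Assumption 5].

Compared with (4), bound (3) drops the factor $\ell/\mu$ and replaces a sum by a maximum. It also keeps the weights $d_m^2/d^2$ on the last term, which appear in the appendix of [1] but not in its statement.

**Remark 2** (Remaining rounds). By (3), $F_{t+l}\le\epsilon$ whenever
$$
l\ge\frac{\max\{(t+\nu)F_t,\;AV\}}{\epsilon}-t-\nu .
$$
With the variance formula above, this yields the round estimate of [1, Lemma 3], on which the joint optimization in [1] rests.

### 3.3 Gradient Compression Error

The formula $\delta=a/r-1$ is introduced in [1] as a numerically supported approximation and is then used as an identity. Bound (3) does not depend on it. The following lemma, whose first part is known [4], [5], shows how it relates to the actual sparsifier.

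**Lemma 1** (Variance coefficient). *If $rS\|\mathbf g\|_\infty\le\|\mathbf g\|_1$, then $\delta=a/r-1$. In all cases, $\delta\le a/r$.*

*Proof.* The proof is given in Appendix B. ∎

**Remark 3** (Dispensing with the approximation). By Lemma 1, (3) holds with no approximation if $\omega_m$ bounds $(1+a_m^{(n)}/r_m^{(n)})/q_m^{(n)}-1$.

Inequality (4) itself needs no approximation if $r_m^{(n)}\le a_m^{(n)}/2$ and $d_m^2/d^2\le1/2$ throughout. Indeed, $x=a/(rq)$ then satisfies $x\ge2$ and $1/q\le x/2$, so
$$
\frac{1+\delta}{q}-1\le\frac{3x}{2}-1\le2(x-1).
$$
The weight $d_m^2/d^2$ in $V$ absorbs the factor $2$.

**Remark 4** (Some condition is necessary for (4)). Take $M=1$, $L(\mathbf w)=\|\mathbf w\|^2/2$, exact gradients, $r=1$, $q=3/4$, $\chi=1$ and $t+\nu=2$. Let $\mathbf w^{(t)}$ be a unit vector with nonzero entries and $a<3/8$. Such vectors exist near a coordinate axis for every $S\ge3$.

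Each round multiplies the model by a scalar in $[1/3,1]$. Hence $a$ is constant, and we may take $\sigma=0$ and $\ell=\mu=A=G=1$. At $l=1$, the left side of (4) is $\frac12\left(\frac14+\frac34\cdot\frac19\right)=\frac16$, whereas the right side is $4a/9<\frac16$. Thus the variance formula is a real hypothesis of (4), and (3) is the form that holds in general.

## 4 Conclusion

The convergence bound of [1] follows from a second-moment calculation for the arriving entries and an averaging inequality for the rescaled gap. The same two steps give a sharper bound in terms of the exact compression variance. As in [1], the dependence of outage on the realized message length at finite $S$ lies outside the model.

## Appendix A: Proof of Proposition 1

Fix a round $n$ with $t\le n<t+l$, and omit the superscript $(n)$.

**Step 1: One coin per entry.** Given the past and $\mathbf g_m$, the $i$-th entry of $\mathbf x_m$ equals $g_{m,i}/(q_mp_{m,i})$ with probability $q_mp_{m,i}$, and is zero otherwise. So $\mathbf x_m$ has conditional mean $\mathbf g_m$ and, by (1), conditional second moment
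$$
\sum_i\frac{g_{m,i}^2}{q_mp_{m,i}}\le(1+\omega_m)\|\mathbf g_m\|^2 .
$$
Given only the past, $\mathbf x_m$ and $\mathbf g_m$ therefore share the mean $\nabla L_m(\mathbf w)$, and their variances differ exactly as their second moments do. Assumptions 3 and 4 give
$$
\mathbb E\|\mathbf x_m-\nabla L_m(\mathbf w)\|^2\le\sigma^2+G\omega_m .
$$
The aggregate $\widehat{\mathbf g}$ has conditional mean $\nabla L(\mathbf w)$, and variances add over independent devices. Hence
$$
\mathbb E\|\widehat{\mathbf g}\|^2\le\mathbb E\|\nabla L(\mathbf w)\|^2+V. \tag{5}
$$

**Step 2: One average per round.** Put $s=n+\nu$ and $c=3\mu\chi/2$, so that $\ell\chi^2/2=(c-1)A$. Since $\mu\le\ell$ and $\ell\eta\le1/2$, we have $1<c<s$.

Minimizing both sides of Assumption 2 over $\mathbf u$ gives $\|\nabla L(\mathbf w)\|^2\ge2\mu\big(L(\mathbf w)-L(\mathbf w^*)\big)$. Apply Assumption 1 and (5), and then this inequality together with $1-\ell\eta/2\ge3/4$:
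$$
\begin{aligned}
F_{n+1}&\le F_n-\eta\Big(1-\frac{\ell\eta}{2}\Big)\mathbb E\|\nabla L(\mathbf w)\|^2+\frac{\ell\eta^2}{2}V\\
&\le\Big(1-\frac cs\Big)F_n+\frac{c-1}{s^2}\,AV .
\end{aligned}
$$
Multiply by $s^2/(s-1)$, which exceeds $s+1$. Since $F_{n+1}\ge0$,
$$
(s+1)F_{n+1}\le\frac{s-c}{s-1}\,sF_n+\frac{c-1}{s-1}\,AV .
$$
The two weights are positive and sum to one. So $(n+\nu)F_n$ never rises above the larger of its initial value and $AV$, which is (3).

For (4), take $\omega_m=\max_n a_m^{(n)}/(r_m^{(n)}q_m^{(n)})-1$, which is nonnegative because $a/r=1+\delta\ge1$. Bound the maximum in (3) by a sum, and use $1\le\ell/\mu$ and $d_m/d\le1$. ∎

## Appendix B: Proof of Lemma 1

We may assume $\mathbf g\ne\mathbf 0$. If $rS\|\mathbf g\|_\infty\le\|\mathbf g\|_1$, then $p_i=rS|g_i|/\|\mathbf g\|_1$. Hence
$$
\sum_i \frac{g_i^2}{p_i}=\frac{\|\mathbf g\|_1^2}{rS}=\frac ar\|\mathbf g\|^2,
$$
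which proves the first claim.

If every nonzero entry is kept, then $\delta=0$. Otherwise $rS=\sum_ip_i\le\|\mathbf g\|_1/\lambda$, and so
$$
\sum_i\frac{g_i^2}{p_i}=\sum_i\max\{g_i^2,\lambda|g_i|\}\le\|\mathbf g\|^2+\lambda\|\mathbf g\|_1\le\Big(1+\frac ar\Big)\|\mathbf g\|^2 .
$$
This proves the second claim. ∎
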